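\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,noend]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\DLinUCB}{\texttt{D-LinUCB}}
\newcommand{\SWLinUCB}{\texttt{SW-LinUCB}}
\newcommand{\WIGW}{\texttt{W-IGW}}

\title{The Shape of the Weights in Non-Stationary Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential discounting and sliding windows are the two usual ways of making least-squares forget, and the literature on non-stationary linear bandits gives them the same guarantees. We show that they are not equivalent. In dimension $d$, with memory $H$ and a parameter that moves by $\varepsilon$ per round, the long-run mean squared prediction error under discounting is $O(d/H+\varepsilon^2H^2)$, however the actions are chosen. With a window, both terms can be $d$ times larger. For general log-concave weights, the loss is governed by the largest rate at which a non-negligible weight decays. No choice of regularization or exploration rule repairs it. For a variation budget $1\le B\le T/d^9$ over $T$ rounds, every policy based on the least-squares statistics of a window, of any length, has worst-case dynamic regret $\Omega(d^{5/6}B^{1/3}T^{2/3})$ on a class of two-action problems where \DLinUCB{} has regret $O(d^{1/3}B^{1/3}T^{2/3})$. The lower bound is tight up to a logarithmic factor.
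\end{abstract}

\section{Introduction}

In a stochastic linear bandit, the learner predicts the rewards of its actions by linear regression. If the regression parameter drifts, as the tastes of the users of a recommender system do, old observations become misleading and must be forgotten.

Russac, Vernade and Capp\'e \cite{rvc} do so by weighting the observations. They introduce the estimator with general weights, and then choose exponential ones to obtain the \DLinUCB{} algorithm. They state the same regret rate for the sliding-window algorithm \SWLinUCB{} of \cite{cheung}, and the two behave alike in their simulations. The choice between the two has since been treated mostly as a matter of storage and convenience. We ask whether \emph{the shape of the weights matters statistically, once their total mass is fixed}.

Our first contribution is to show that it changes the worst-case prediction error by a factor as large as the dimension. Under discounting, a wrong prediction uses up part of the estimation error, so that large errors are rare. When old observations are dropped abruptly, the same estimation error can cause wrong predictions $d$ times over. We identify the feature of the weights that interpolates between these two behaviors.

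Our second contribution is a regret lower bound for \emph{all} policies that read the past through the weighted least-squares statistics, with an upper bound that matches it up to logarithms for the usual weights. It separates discounting from windows by a factor $\sqrt d$ in dynamic regret. Tapering the window linearly does not remove the loss.

After fixing the notations, we study prediction in Section~\ref{sec:pred} and regret in Section~\ref{sec:bandit}. Section~\ref{sec:ex} evaluates the bounds for common weights.

\subsection{Model and Notations}

We use the model of \cite{rvc}, with unit bounds. At each round $t\ge1$, the learner
\begin{itemize}
\item is shown a finite subset $\cA_t$ of the unit ball of $\R^d$, which may depend on the past;
\item picks $A_t\in\cA_t$ and observes $X_t=\ip{A_t}{\theta_t}+\eta_t$, where $\eta_t$ is $1$-subgaussian given the past and $A_t$.
\end{itemize}
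The unknown parameters are fixed in advance and satisfy $\|\theta_t\|\le1$. Their variation is $B_T=\sum_{t<T}\|\theta_{t+1}-\theta_t\|$. The environment is \emph{$\varepsilon$-slow} if $\|\theta_{t+1}-\theta_t\|\le\varepsilon$ for all $t$. It is \emph{symmetric} if every action set has the form $\{a_t,-a_t\}$, where $a_t=0$ is allowed. The dynamic regret is
\[
R(T)=\E\sum_{t=1}^T\max_{a\in\cA_t}\ip{a-A_t}{\theta_t}.
\]
We write $\|x\|_M^2=x^\top Mx$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

A \emph{profile} is a sequence $1=w_0\ge w_1\ge\dots\ge0$ with finite \emph{memory} $H=\sum_kw_k$, whose \emph{forgetting rates}
\[
h_k=1-w_{k+1}/w_k\qquad(w_k>0)
\]
are nondecreasing. The last condition says that $w$ is log-concave. The \emph{length} $\ell\le\infty$ is the number of nonzero weights. Discounting is the profile $w_k=\gamma^k$, with $H=1/(1-\gamma)$. The window is the profile $w_k=\mathbf 1\{k<\ell\}$, with $H=\ell$. Given $\lambda>0$, the weighted statistics are
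\begin{equation}\label{eq:stats}
V_t=\lambda I+\sum_{s\le t}w_{t-s}A_sA_s^\top,\qquad
\tV_t=\lambda I+\sum_{s\le t}w_{t-s}^2A_sA_s^\top,\qquad
b_t=\sum_{s\le t}w_{t-s}A_sX_s .
\end{equation}
The estimator is $\hth_t=V_t^{-1}b_t$, and its \emph{prediction error} is $e_t=\ip{A_t}{\hth_{t-1}-\theta_t}$.

\subsection{Related Work}

Cheung et al.\ \cite{cheung} proved a regret lower bound of order $d^{2/3}B_T^{1/3}T^{2/3}$ for general action sets. Matching upper bounds were announced for windows and for discounting \cite{cheung,rvc}, but they rest on an incorrect estimate of the bias \cite{touati,zhao}. The best corrected bound that we know for these optimistic methods is $\widetilde O(d^{3/4}B_T^{1/4}T^{3/4})$ \cite{wang}. The time-uniform deviation inequality of \cite{rvc} is also incorrect \cite{wu}. We use neither of the two claims.

Algorithms based on restarts do reach the rate $T^{2/3}$ \cite{weiluo,hu}. For changing action sets, Hu et al.\ \cite{hu} obtain $\widetilde O(d^{5/6}B_T^{1/3}T^{2/3})$, and $\widetilde O(d^{1/2}B_T^{1/3}T^{2/3})$ when each round offers few actions, fixed in advance. To our knowledge, no result in this literature distinguishes one profile from another.

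In adaptive filtering, the shape of the window has been optimized under stationary stochastic models \cite{sadiki}. For arbitrary regressors, potential arguments control the cumulative prediction error of least-squares without forgetting \cite{laiwei,hassibi} and with discounting \cite{jacobsen,goude}. Theorem~\ref{th:exp} is an argument of this type, and we claim no novelty for its method. Foster and Hart \cite{fosterhart} truncate a discounted regression far in its tail. Li et al.\ \cite{li} give upper bounds for window regression, with a term that accounts for deletions.

The closest negative result is due to Schneider and Vodrahalli \cite{schneider}. They show that Hedge, run on a window, has linear static regret against adversarial rewards, and that restarts avoid this. Their example has two actions whose rewards are reversed within each window. The effect studied here is a different one: it grows with the dimension, and it occurs with a constant parameter or an arbitrarily slow drift.

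\section{Prediction Bounds for Weighted Linear Bandits}\label{sec:pred}

We start with discounting, which serves as the benchmark. As in \cite{rvc}, the effect of the drift is described by
\[
\bar\theta_t=V_{t-1}^{-1}\Bigl(\sum_{s<t}w_{t-1-s}A_sA_s^\top\theta_s+\lambda\theta_t\Bigr).
\]

\begin{theorem}\label{th:exp}
Let $w_k=\gamma^k$ and $2\le\lambda\le H$. For every sequence of actions,
\begin{equation}\label{eq:bias}
\sum_{t=1}^T|\ip{A_t}{\bar\theta_t-\theta_t}|\le\sqrt2\,HB_T .
\end{equation}
Moreover, with $M_T=\lambda+(\lambda+2d)T/H+d\log(1+H/(\lambda d))$, every policy satisfies
\[
\E\sum_{t=1}^T|e_t|\le\sqrt{2TM_T}+2HB_T,\qquad
\E\sum_{t=1}^Te_t^2\le4M_T+8H^2\sum_{t<T}\|\theta_{t+1}-\theta_t\|^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:pred}. The corrected bias bounds of \cite{zhao,wang} exceed \eqref{eq:bias} by a factor $\sqrt{dH/\lambda}$. Thus the order claimed in \cite{rvc} is right along the actions that are played. Inequality \eqref{eq:bias} says nothing about the other actions, so it does not restore the regret bound of \cite{rvc} for general action sets.

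With $\lambda=d$, in an $\varepsilon$-slow environment, Theorem~\ref{th:exp} gives a long-run mean squared error of order at most $d/H+\varepsilon^2H^2$. This fails for a window, even when $\varepsilon=0$. We give the proof here because it explains the rest of the paper.

\begin{proposition}\label{prop:window}
Let $d\ge2$, $\lambda\ge1$, and let $w$ be the window of length $\ell\ge8\lambda d^2$. Suppose that $\theta_t=0$ and that the noise is standard Gaussian. There is a predictable sequence of actions such that $\frac1T\E\sum_{t\le T}e_t^2\ge c\,d^2/\ell$ for all $T\ge3\ell$.
\end{proposition}

\begin{proof}
Doubling the actions and replacing $\lambda$ by $\lambda'=4\lambda$ does not change the predictions, so we work with $\lambda'$ and actions of norm at most $2$. Let $n=\lfloor d/2\rfloor$ and $m=\lfloor\ell/(4n)\rfloor\ge n\lambda'$. Take orthonormal vectors $u_1,\dots,u_n,f_1,\dots,f_n$. We use three phases, and play $0$ at all other rounds.
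\begin{itemize}
\item \emph{Anchors.} Play $u_1,\dots,u_n$ in turn, $m$ times each.
\item \emph{Source.} Just before the last phase, play each $f_i$ $m$ times. The sum of $A_sX_s$ over this phase is $\sqrt m\,Z$, with $Z$ standard Gaussian in dimension $n$. Set $g=Z/\|Z\|$.
\item \emph{Tests.} Exactly $\ell-m$ rounds after each play of $u_j$, play $g+u_j$.
\end{itemize}
Consider a round $t$ at which $g+u_j$ is played. Let $\alpha_i-\lambda'$ and $\beta_i$ be the numbers of plays of $u_i$ and of $g+u_i$ in the window. Given $Z$, the design is fixed and the other rewards are centered. Hence $\E[\hth_{t-1}\mid Z]=xg+\sum_iy_iu_i$, where $(x,y)$ minimizes
\[
(m+\lambda')x^2-2\sqrt m\,\|Z\|\,x+\sum_i\bigl[\alpha_iy_i^2+\beta_i(x+y_i)^2\bigr].
\]
With $\Gamma_i=\alpha_i\beta_i/(\alpha_i+\beta_i)\le\min(\alpha_i,\beta_i)$, the solution is
\[
x=\frac{\sqrt m\,\|Z\|}{m+\lambda'+\sum_{i\le j}\Gamma_i},\qquad x+y_j=\frac{\alpha_j}{\alpha_j+\beta_j}\,x .
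\]
The anchors $i\le j-2$ have left the window, so $\Gamma_i\le\lambda'$ for them, and the first denominator is at most $4m$. Anchor $j$ is still in the window, so $\alpha_j\ge m\ge\beta_j$. Therefore $\E[e_t\mid Z]\ge\|Z\|/(8\sqrt m)$ and $\E e_t^2\ge n/(64m)\ge cd^2/\ell$.

There are $nm\ge\ell/8$ test rounds. Playing $0$ for $\ell$ further rounds empties the window, so the construction can be repeated with a period of at most $3\ell$.
\end{proof}

The source creates a direction $g$ in which the estimate is wrong by about $\sqrt d$ standard deviations. Each group of tests provides evidence against this error. But the corresponding anchor then leaves the window, the coefficient of $u_j$ becomes free, and it absorbs the evidence. If the anchors faded over $H$ rounds instead, the terms $\Gamma_i$ would accumulate and $x$ would decay like $1/j$.

What matters is therefore how fast a weight can disappear, relative to the memory. For $\tau\in(0,1]$, define the \emph{abruptness} of the profile above level $\tau$ by
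\begin{equation}\label{eq:N}
N(\tau)=\min\Bigl\{d,\ \max\bigl\{1,\ H\max_{k:\,w_k\ge\tau}h_k\bigr\}\Bigr\}.
\end{equation}
It equals $1$ for discounting, and $d$ for a window of length at least $d$.

\begin{theorem}\label{th:general}
Let $w$ be a profile, $\lambda=d\ge2$ and $T\ge H\ge2d$. In an $\varepsilon$-slow environment, every policy satisfies
\[
\frac1T\,\E\sum_{t=1}^Te_t^2\le C\,N(1/H)\Bigl(\frac dH+\varepsilon^2H^2\Bigr)\log^2H .
\]
\end{theorem}

We show next that the factor $N$ is needed in front of both terms, and that no other use of the same statistics avoids it.

\section{Application to Non-stationary Linear Bandits}\label{sec:bandit}

A \emph{$w$-policy} draws $A_t$ from a distribution that is an arbitrary measurable function of
\[
\bigl(t,\ \cA_t,\ V_{t-1},\ \tV_{t-1},\ b_{t-1}\bigr).
\]
This function may depend on $w$, $\lambda$, $T$ and $\varepsilon$. For their respective profiles, \DLinUCB{}, \SWLinUCB{}, the linear algorithm of \cite{wang} and the randomized algorithms of \cite{kim} are $w$-policies, whatever their regularization and confidence radius.

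\subsection{The \WIGW{} Algorithm}

In a symmetric environment, $a_t$ and $-a_t$ receive the same exploration bonus. Hence \DLinUCB{} follows the sign of $\ip{a_t}{\hth_{t-1}}$, and
\begin{equation}\label{eq:greedy}
R(T)\le2\,\E\sum_{t=1}^T|e_t| .
\end{equation}
For general sets of at most $K$ actions, we convert prediction error into regret by inverse gap weighting, a device of Abe and Long \cite{abe} and Foster and Rakhlin \cite{foster}. Algorithm~\ref{alg} applies it to the weighted estimator, and is a $w$-policy.

\begin{algorithm}[h]
\caption{\WIGW}\label{alg}
\SetKwInput{KwData}{Input}
\KwData{profile $w$, regularization $\lambda$, bound $K$ on the number of actions, parameter $\nu>0$.}
\For{$t\ge1$}{
Receive $\cA_t$ and find $\hat a\in\arg\max_{a\in\cA_t}\ip{a}{\hth_{t-1}}$\;
Give probability $1/(K+\nu\ip{\hat a-a}{\hth_{t-1}})$ to each $a\ne\hat a$, and the rest to $\hat a$\;
Draw and play $A_t$, observe $X_t$, and update \eqref{eq:stats}\;
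}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}\label{th:upper}
If $|\cA_t|\le K$ for all $t$, then \WIGW{} satisfies $R(T)\le2KT/\nu+\nu\,\E\sum_{t\le T}e_t^2$. Under the assumptions of Theorem~\ref{th:general}, a choice of $\nu$ depending only on $(w,d,K,\varepsilon)$ therefore gives
\[
R(T)\le C\,T\sqrt{K\,N(1/H)}\,\Bigl(\sqrt{d/H}+\varepsilon H\Bigr)\log H .
\]
\end{theorem}

Our main result is the converse.

\begin{theorem}\label{th:lower}
Let $d\ge4$, $\varepsilon\ge0$ and $\tau\in(0,1]$, and let $w$ be a profile of length $\ell\le T/3$. For every $w$-policy, there is a symmetric $\varepsilon$-slow environment with standard Gaussian noise in which
\[
R(T)\ge c\,\frac H\ell\,T\,\min\Bigl\{\sqrt{N(\tau)}\,\Bigl(\sqrt{d/H}+\varepsilon H\Bigr),\ \frac{\sqrt\tau}{d^2}\Bigr\}.
\]
\end{theorem}

The proofs are in Appendix~\ref{app:bandit}. The term $\sqrt{Nd/H}$ is obtained with a constant parameter and action sets that depend on past rewards. The term $\sqrt N\varepsilon H$ is obtained with action sets fixed in advance. Inequality \eqref{eq:greedy} holds for the policy that follows the sign of any forecast, so Theorem~\ref{th:lower} also bounds from below the error of every forecast computed from the statistics \eqref{eq:stats}.

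The construction extends that of Proposition~\ref{prop:window}. The source, which may now use noise or drift, creates an error whose sign is hidden from the learner. Reversing this sign can be compensated by a shift of the parameter, in such a way that the statistics are \emph{exactly} unchanged. Because the old anchors have faded, this shift moves the mean reward of the current test by a constant fraction of the error, and it can reverse the best action. A change of measure shows that the two situations are comparably likely.

Optimizing the memory gives the separation.

\begin{corollary}\label{cor}
Let $d\ge4$, $1\le B\le T/d^9$ and $\varepsilon=B/T$.
\begin{enumerate}
\item[(a)] For every window $w$, of any length, and every $w$-policy, some symmetric $\varepsilon$-slow environment has
\[
R(T)\ge c\,d^{5/6}B^{1/3}T^{2/3}.
\]
\item[(b)] Let $\lambda=d$ and $1/(1-\gamma)=d^{1/3}(T/B)^{2/3}$. In every symmetric environment with $B_T\le B$, \DLinUCB{} has
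\[
R(T)\le C\,d^{1/3}B^{1/3}T^{2/3}.
\]
With the same weights, \WIGW{} has regret at most $C\sqrt K\,d^{1/3}B^{1/3}T^{2/3}$ in every $\varepsilon$-slow environment with at most $K$ actions per round.
\end{enumerate}
\end{corollary}

By Theorem~\ref{th:upper}, part (a) is tight up to a logarithmic factor. It shows that the dependence $d^{2/3}$ announced for windows in \cite{cheung,rvc} fails for every exploration rule, even with two actions and a slow drift. For a slow drift and bounded $K$, part (b) improves on the factor $d^{1/2}$ of \cite{hu}, and it allows adaptive action sets. The bounds of \cite{hu} also cover abrupt changes.

\section{Examples}\label{sec:ex}

Table~\ref{tab} evaluates \eqref{eq:N} for common profiles, when the memory is large compared with $d$. The first three have infinite length. Cutting them where the weights fall below $L^{-2}$ does not change the entries, and gives $\ell=O(H\log H)$. The others have $\ell=O(H)$.

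\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Profile & $w_k$ & Order of $N(1/H)$ & Level $\tau$\\
\midrule
Exponential & $(1-1/L)^k$ & $1$ & $1$\\
Gaussian & $\exp(-k^2/L^2)$ & at most $\sqrt{\log H}$ & $1$\\
Plateau, then decay & $(1-n_0/L)^{(k-L)_+}$, \ $1\le n_0\le d$ & $n_0$ & $1$\\
Window & $\mathbf 1\{k<\ell\}$ & $d$ & $1$\\
Triangular & $(1-k/\ell)_+$ & $d$ & $1/d$\\
Epanechnikov & $(1-k^2/\ell^2)_+$ & $d$ & $1/d$\\
Truncated exponential & $\gamma^k\mathbf 1\{\gamma^k\ge1/100\}$ & $d$ & $1/100$\\
\bottomrule
\end{tabular}
\caption{Abruptness of common profiles, and the level $\tau$ to use in Theorem~\ref{th:lower}.}\label{tab}
\end{table}

For each of these finite profiles, Theorems~\ref{th:upper} and~\ref{th:lower} determine the minimax regret per round of $w$-policies on $\varepsilon$-slow two-action problems. Up to logarithmic factors it is
\[
\sqrt{N(1/H)}\,\bigl(\sqrt{d/H}+\varepsilon H\bigr),
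\]
provided that $T\ge3\ell$ and that this quantity is below $\sqrt\tau/d^2$. The third row shows that every factor between $1$ and $\sqrt d$ occurs. The last row shows that cutting exponential weights at a constant level is as harmful as using a window, although cutting them at level $L^{-2}$ costs at most a logarithm.

These are worst-case statements, and the hard environment depends on the profile. We have not optimized the power of $d$ in the second term of the minimum. The two bounds may also differ for a profile that becomes abrupt only at weights close to $1/H$. Finally, the lower bound does not apply to algorithms that keep other information about the window, as restarted algorithms do.

\begin{thebibliography}{99}\small
\bibitem{ayps} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{abe} N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}, 1999.
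\bibitem{cheung} W. C. Cheung, D. Simchi-Levi and R. Zhu. Learning to optimize under non-stationarity. \emph{AISTATS}, 2019. Extended version: arXiv:1903.01461.
\bibitem{foster} D. J. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem{fosterhart} D. P. Foster and S. Hart. Smooth calibration, leaky forecasts, finite recall, and Nash dynamics. \emph{Games and Economic Behavior}, 2018.
\bibitem{hassibi} B. Hassibi and T. Kailath. $H^\infty$ bounds for least-squares estimators. \emph{IEEE Transactions on Automatic Control}, 2001.
\bibitem{hu} Z. Hu, Y. Yao, J. Zhang and Z. Zhou. Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891, 2026.
\bibitem{jacobsen} A. Jacobsen and A. Cutkosky. Online linear regression in dynamic environments via discounting. arXiv:2405.19175, 2024.
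\bibitem{kim} B. Kim and A. Tewari. Randomized exploration for non-stationary stochastic linear bandits. \emph{UAI}, 2020.
\bibitem{laiwei} T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 1982.
\bibitem{li} Y. Li, C.-H. Wang and G. Cheng. Online forgetting process for linear regression models. arXiv:2012.01668, 2020.
\bibitem{rvc} Y. Russac, C. Vernade and O. Capp\'e. Weighted linear bandits for non-stationary environments. \emph{NeurIPS}, 2019. arXiv:1909.09146.
\bibitem{sadiki} T. Sadiki, M. Triki and D. T. M. Slock. Window optimization issues in recursive least-squares adaptive filtering and tracking. Eurecom publication 1474, 2004.
\bibitem{schneider} J. Schneider and K. Vodrahalli. Online learning with bounded recall. \emph{ICML}, 2024.
\bibitem{touati} A. Touati and P. Vincent. Efficient learning in non-stationary linear Markov decision processes. arXiv:2010.12870, 2020.
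\bibitem{wang} J. Wang, P. Zhao and Z.-H. Zhou. Revisiting weighted strategy for non-stationary parametric bandits. \emph{AISTATS}, 2023. Extended version: arXiv:2601.01069.
\bibitem{goude} Y. Wang, Y. Goude and Q. Yao. Hedging memory horizons for non-stationary prediction via online aggregation. arXiv:2605.06541, 2026.
\bibitem{weiluo} C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. \emph{COLT}, 2021.
\bibitem{wu} Y.-S. Wu. Time-uniform self-normalized concentration for discounted least squares: limits and corrections. arXiv:2608.19643, 2026.
\bibitem{zhao} P. Zhao, L. Zhang, Y. Jiang and Z.-H. Zhou. A simple approach for non-stationary linear bandits. Corrected version, arXiv:2103.05324, 2021.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Prediction Bounds for Weighted Linear Bandits}\label{app:pred}

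Throughout, we set $\theta_{T+1}=\theta_T$.

\subsection{Preliminary results}

\begin{lemma}\label{lem:profile}
Every profile satisfies $1-k/H\le w_k\le2^{1-k/(3H)}$, and $\sum_{k\ge j}w_k\le w_j/h_j$ whenever $h_j>0$. In particular, $\sum_k(k+1)w_k\le CH^2$ and $\sum_k(k+1)^2w_k\le CH^3$.
\end{lemma}

\begin{proof}
As the rates are nondecreasing, $w_{j+k}\le w_j(1-h_j)^k$ and $w_{j+k}\le w_jw_k$. The first inequality gives the tail bound. The second gives $H\le k+w_kH$, which is the lower bound on $w_k$. Since $(k+1)w_k\le H$, we have $w_{\lceil2H\rceil}\le1/2$. Applying the second inequality repeatedly, with $\lceil2H\rceil\le3H$, gives the upper bound.
\end{proof}

\begin{lemma}\label{lem:step}
Under the assumptions of Theorem~\ref{th:exp}, for all $z,y\in\R^d$,
\[
\|\gamma z+y\|_{V_t^{-1}}^2\le\gamma\|z\|_{V_{t-1}^{-1}}^2-\tfrac12\bigl(A_t^\top V_{t-1}^{-1}z\bigr)^2+\frac H\lambda\|y\|^2 .
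\]
\end{lemma}

\begin{proof}
We have $V_t=P+(\lambda/H)I$ with $P=\gamma V_{t-1}+A_tA_t^\top$. By the formula $\|u\|_{M^{-1}}^2=\max_x\{2\ip ux-\|x\|_M^2\}$, the left-hand side is at most $\|\gamma z\|_{P^{-1}}^2+(H/\lambda)\|y\|^2$. The Sherman--Morrison formula gives
\[
\|\gamma z\|_{P^{-1}}^2=\gamma\|z\|_{V_{t-1}^{-1}}^2-\frac{(A_t^\top V_{t-1}^{-1}z)^2}{1+\gamma^{-1}\|A_t\|_{V_{t-1}^{-1}}^2}.
\]
The denominator is at most $2$, because $\gamma\ge1/2$ and $\lambda\ge2$.
\end{proof}

We use two results of \cite{ayps} (Theorem 1 and Lemma 11 there). First, fix $t$ and deterministic reals $\rho_1,\dots,\rho_t$, and let $W=\lambda I+\sum_{s\le t}\rho_s^2A_sA_s^\top$. For $x>0$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:sn}
\Bigl\|\sum_{s\le t}\rho_s\eta_sA_s\Bigr\|_{W^{-1}}^2\le2x+\log\det(W/\lambda).
\end{equation}
Second, if $\lambda\ge1$, $\|a_i\|\le1$ and $W_i=\lambda I+\sum_{s\le i}a_sa_s^\top$, then
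\begin{equation}\label{eq:ell}
\sum_{i=1}^n\|a_i\|_{W_{i-1}^{-1}}^2\le2d\log\bigl(1+n/(\lambda d)\bigr).
\end{equation}

\subsection{Proof of Theorem~\ref{th:exp}}

\underline{First step:} Effect of a single perturbation.

Fix $p$ and $z\in\R^d$, and let $r_t=\gamma^{t-1-p}A_t^\top V_{t-1}^{-1}z$ for $t>p$. With $q_t=\|\gamma^{t-p}z\|_{V_t^{-1}}^2$, Lemma~\ref{lem:step} gives $r_t^2\le2(\gamma q_{t-1}-q_t)$. By telescoping, and then by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:impulse}
\sum_{t>p}\gamma^{p-t}r_t^2\le2\|z\|_{V_p^{-1}}^2,\qquad\sum_{t>p}|r_t|\le\sqrt{2H}\,\|z\|_{V_p^{-1}} .
\end{equation}

\underline{Second step:} The bias.

Let $\dot\theta_p=\theta_{p+1}-\theta_p$. Writing $\theta_s-\theta_t=-\sum_{p=s}^{t-1}\dot\theta_p$, we obtain
\[
\bar\theta_t-\theta_t=-V_{t-1}^{-1}\sum_{p<t}\gamma^{t-1-p}(V_p-\lambda I)\dot\theta_p .
\]
Since $0\preceq V_p-\lambda I\preceq HI$, the vector $z=(V_p-\lambda I)\dot\theta_p$ satisfies $\|z\|_{V_p^{-1}}^2\le H\|\dot\theta_p\|^2$. Summing \eqref{eq:impulse} over $p$ proves \eqref{eq:bias}.

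\underline{Final step:} The prediction error.

Define $z_0=-\lambda\theta_1$ and $z_t=\gamma z_{t-1}-(\lambda/H)\theta_t+\eta_tA_t$. By induction,
\[
b_t-V_t\theta_{t+1}=z_t-\sum_{p\le t}\gamma^{t-p}V_p\dot\theta_p .
\]
Hence $e_t=e_t'-e_t''$, where $e_t'=A_t^\top V_{t-1}^{-1}z_{t-1}$, $e_t''=\sum_{p<t}r_{t,p}$, and $r_{t,p}$ is the quantity of the first step for $z=V_p\dot\theta_p$. Here $\|z\|_{V_p^{-1}}^2\le2H\|\dot\theta_p\|^2$, and $(e_t'')^2\le H\sum_{p<t}\gamma^{p-t}r_{t,p}^2$. By \eqref{eq:impulse},
\[
\sum_t|e_t''|\le2HB_T,\qquad\sum_t(e_t'')^2\le4H^2\sum_p\|\dot\theta_p\|^2 .
\]
The noise is conditionally centered with variance at most $1$, so Lemma~\ref{lem:step} gives
\[
\tfrac12\E(e_t')^2\le\E\|z_{t-1}\|_{V_{t-1}^{-1}}^2-\E\|z_t\|_{V_t^{-1}}^2+\lambda/H+\E\|A_t\|_{V_t^{-1}}^2 .
\]
Furthermore,
\[
\|A_t\|_{V_t^{-1}}^2\le\log\frac{\det V_t}{\det(V_t-A_tA_t^\top)}\le\log\frac{\det V_t}{\det V_{t-1}}+d\log\frac1\gamma .
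\]
We sum over $t$, using $\|z_0\|_{V_0^{-1}}^2\le\lambda$, $\log(1/\gamma)\le2/H$ and $\det(V_T/\lambda)\le(1+H/(\lambda d))^d$. This yields $\E\sum_t(e_t')^2\le2M_T$, and both remaining claims follow. \qed

\subsection{Proof of Theorem~\ref{th:general}}

Let $G=d\log H+\varepsilon^2H^3$ and $N=N(1/H)$.

\underline{First step:} Estimation error at a fixed time.

If the matrix $W$ in \eqref{eq:sn} satisfies $W\preceq2V_t$, then, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:sn2}
\Bigl\|\sum_{s\le t}\rho_s\eta_sA_s\Bigr\|_{V_t^{-1}}^2\le4x+Cd\log H .
\end{equation}
For $\theta\in\{\theta_t,\theta_{t+1}\}$, write
\[
V_t(\hth_t-\theta)=\sum_{s\le t}w_{t-s}\eta_sA_s+\sum_{s\le t}w_{t-s}A_s\ip{A_s}{\theta_s-\theta}-\lambda\theta .
\]
The first term is covered by \eqref{eq:sn2}. The squared $V_t^{-1}$-norm of the second is at most $\sum_sw_{t-s}\ip{A_s}{\theta_s-\theta}^2\le C\varepsilon^2H^3$, and that of the third is at most $\lambda$. Thus $\|\hth_t-\theta\|_{V_t}^2\le C(G+x)$ with probability at least $1-e^{-x}$. By a union bound, the maximum of at most $H$ such quantities has expectation at most $CG$.

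\underline{Second step:} The case $N=d$.

Cut the horizon into at most $CT/H$ blocks of at most $\lfloor H/2\rfloor$ rounds. Within a block, all weights are at least $1/2$ by Lemma~\ref{lem:profile}. Hence \eqref{eq:ell} gives
\begin{equation}\label{eq:block}
\sum_{t\in\text{block}}\|A_t\|_{V_{t-1}^{-1}}^2\le4d\log H .
\end{equation}
Since $|e_t|\le\|A_t\|_{V_{t-1}^{-1}}\|\hth_{t-1}-\theta_t\|_{V_{t-1}}$, we get $\E\sum_te_t^2\le C(T/H)\,dG\log H$, as required.

\underline{Third step:} The weight lost in one round, when $N<d$.

Let $h=N/H\in[1/H,1/2]$ and $\delta_k=w_{k-1}-w_k$ for $k\ge1$. If $w_{k-1}\ge1/H$, then $h_{k-1}\le h$, so that $\delta_k\le2hw_k$. The other $\delta_k$ sum to at most $1/H\le h$. Consequently $\delta_k\le2h$ for all $k$, and
\[
\sum_{s<t}\delta_{t-s}A_sA_s^\top\preceq2hV_t .
\]
We may therefore apply \eqref{eq:sn2} with $\rho_s=\delta_{t-s}/(2h)$ for $s<t$ and $\rho_t=0$. For $U_t=\sum_{s<t}\delta_{t-s}\eta_sA_s$, this gives $\E\|U_t\|_{V_t^{-1}}^2\le Ch^2G$.

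Define $\phi_s(\theta)=(X_s-\ip{A_s}{\theta})^2-\eta_s^2$ and $D_t=\sum_{s<t}\delta_{t-s}\phi_s$. With $x=\hth_t-\theta_t$ and $y_s=\ip{A_s}{\theta_t-\theta_s}$, we have
\[
\phi_s(\hth_t)\le2\ip{A_s}{x}^2+2y_s^2-2\eta_s\ip{A_s}{x}-2\eta_sy_s,
\]
and $\E[\eta_sy_s]=0$. Since $\sum_kk^2\delta_k=\sum_k(2k+1)w_k\le CH^2$, it follows that
\begin{equation}\label{eq:diss}
\E D_t(\hth_t)\le4h\,\E\|x\|_{V_t}^2+C\varepsilon^2H^2+2\,\E\bigl[\|x\|_{V_t}\|U_t\|_{V_t^{-1}}\bigr]\le ChG .
\end{equation}

\underline{Final step:}

The estimator $\hth_t$ minimizes $L_t(\theta)=\lambda\|\theta\|^2+\sum_{s\le t}w_{t-s}\phi_s(\theta)$, and $L_t=L_{t-1}+\phi_t-D_t$. By convexity of $\phi_t$ and completion of the square,
\begin{align*}
L_t(\hth_t)-L_{t-1}(\hth_{t-1})+D_t(\hth_t)
&=\phi_t(\hth_t)+\|\hth_t-\hth_{t-1}\|_{V_{t-1}}^2\\
&\ge e_t^2-2e_t\eta_t-(e_t-\eta_t)^2\|A_t\|_{V_{t-1}^{-1}}^2 .
\end{align*}
As $\lambda\ge2$, the last line has expectation at least $\frac12\E e_t^2-\E\|A_t\|_{V_{t-1}^{-1}}^2$. We have $L_0(\hth_0)=0$ and $\E L_T(\hth_T)\le\E L_T(\theta_T)\le CG$. Summing over $t$ and using \eqref{eq:block}, \eqref{eq:diss} and $Th\ge1$, we conclude that $\E\sum_te_t^2\le CThG$. \qed

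\section{Regret Analysis}\label{app:bandit}

\subsection{Proof of Theorem~\ref{th:upper}}

We recall the argument of \cite{foster}. Fix a round and an optimal action $a^\star$. Let $p_a$ be the probability of $a$, and put $g_a=\ip{\hat a-a}{\hth_{t-1}}$, $e(a)=\ip{a}{\hth_{t-1}-\theta_t}$ and $S=\sum_ap_ae(a)^2$. Since $p_{\hat a}\ge1/K$, we have $1/p_a\le K+\nu g_a$ for every $a$. The conditional expected regret is
\[
\sum_ap_ag_a+\sum_ap_ae(a)-e(a^\star)-g_{a^\star}
\le\frac{K-1}\nu+\Bigl(\frac1{2\nu}+\frac{\nu S}2\Bigr)+\Bigl(\frac1{2\nu p_{a^\star}}+\frac{\nu S}2\Bigr)-g_{a^\star}
\le\frac{2K}\nu+\nu S .
\]
Summing over the rounds proves the first claim. The second follows from Theorem~\ref{th:general}. \qed

\subsection{Preliminary results for the lower bound}\label{app:prelim}

In a symmetric environment we generate the noise as follows. Let $(\xi_s)$ be independent standard Gaussian variables. Set $\eta_s=\xi_s$ if $A_s=a_s$, and $\eta_s=-\xi_s$ otherwise. Then $\eta_s$ is conditionally standard Gaussian, and
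\[
A_sA_s^\top=a_sa_s^\top,\qquad A_sX_s=a_sY_s,\qquad\text{where }Y_s=\ip{a_s}{\theta_s}+\xi_s .
\]
Thus the statistics \eqref{eq:stats} are functions of the pairs $(a_s,Y_s)$, whatever signs the learner chooses. We say that round $s$ \emph{offers} $a_s$. We shall draw the environment at random. A lower bound on the average regret then holds for some fixed sequence of parameters.

Suppose that $H\ge d^4$, and write $N=N(\tau)$. Put
\[
n=\lceil N/4\rceil,\qquad q=\lfloor d/2\rfloor,\qquad m=\lfloor H/(16n)\rfloor,\qquad M=nm\in[H/32,H/16].
\]
Since $d\ge4$, we have $n\le q$ and $n+q+1\le d$. Fix orthonormal vectors $o,u_1,\dots,u_n,f_1,\dots,f_q$.

The next lemma builds the source phase around a baseline parameter $\vartheta$. Its randomness is $\omega=(\zeta,\xi)$, where $\zeta$ is an independent uniform sign.

\begin{lemma}\label{lem:source}
Let $0<\Lambda\le\frac1{128}\sqrt n\,\max\{\sqrt{d/H},\,\varepsilon H\}$. There is a phase of $M$ rounds that offers deterministic vectors in a subspace $F\subset\operatorname{span}(f_1,\dots,f_q)$. Its parameter is $\varepsilon$-slow, stays within $\Lambda$ of $\vartheta$, and equals $\vartheta$ in the first and last rounds. There are also vectors $g(\omega),v(\omega)\in F$ and a measure-preserving involution $\omega\mapsto\omega'$, which changes no noise variable outside the phase, with the following properties.
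\begin{enumerate}
\item[(i)] $\|g\|\le1/2$, $g(\omega')=g(\omega)$ and $v(\omega')=-v(\omega)$. Replacing $(\omega,\vartheta)$ by $(\omega',\vartheta+v(\omega))$ changes no $Y_s$ in the phase.
\item[(ii)] On $F$, the matrix $P_0=\sum_sa_sa_s^\top$ satisfies $P_0\succeq(cH/d)I$ and $g^\top P_0^{-1}g\le C/m$.
\item[(iii)] With probability at least $c$, $\ \Lambda\le\ip gv\le6\Lambda$ and $\|v\|\le C(\Lambda+d/\sqrt H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Noise source,} when $\Lambda\le\sqrt{nd/H}/128$. Keep the parameter equal to $\vartheta$. Offer each $f_i$ for $r=\lfloor M/q\rfloor\ge cH/d$ rounds, and $0$ in the remaining rounds. Let $\sqrt r\,Z_i$ be the sum of the $\xi_s$ over the rounds that offer $f_i$, and let $Z=\sum_iZ_if_i$. Define
\[
g=\zeta\Lambda\sqrt{r/q}\,\frac Z{\|Z\|},\qquad v=\frac{2Z}{\sqrt r}.
\]
The involution reverses $\zeta$, and subtracts $2Z_i/\sqrt r$ from each $\xi_s$ attached to $f_i$. This is an orthogonal transformation of the noise that reverses $Z$. Also $\|g\|^2\le nd/(16q^2)\le1/4$, which proves (i).

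We have $P_0=rI$ and $g^\top P_0^{-1}g=\Lambda^2/q\le Cn/H$, which is (ii). Finally, $\ip gv=2\zeta\Lambda\|Z\|/\sqrt q$. By the Paley--Zygmund and Markov inequalities, $q/4\le\|Z\|^2\le8q$ with probability at least $9/32-1/8$. Intersecting with $\{\zeta=1\}$ gives (iii).

\emph{Drift source,} when $\Lambda\le\sqrt n\,\varepsilon H/128$. Let $F=\operatorname{span}(f_1,f_2)$, $r=\lfloor(M-1)/2\rfloor\ge H/128$ and $\psi_k=\min(k,2r-k)/r$. Index the rounds of the phase from $0$. For $0\le k\le2r$, use
\[
a_k=\tfrac12\Bigl(f_1+\frac{\psi_k}{\sqrt n}f_2\Bigr),\qquad\theta_k=\vartheta+\frac{\zeta\Lambda\psi_k}{\sqrt n}f_1 .
\]
If a round remains, it offers $0$ with parameter $\vartheta$. The increments of the parameter are at most $\Lambda/(r\sqrt n)\le\varepsilon$.

Let $g=f_2/2$ and $v=2\zeta\Lambda f_2$, and let the involution reverse $\zeta$ only. Property (i) follows by substitution, and (iii) holds when $\zeta=1$. The $\psi_k$ lie in $[0,1]$ and have empirical variance at least $c$. Hence $y^\top P_0y\ge cH(y_1^2+y_2^2/n)$ for $y=y_1f_1+y_2f_2$, which gives (ii).
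\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

A large universal constant $C_0$ and a small one $c_0$ are chosen in the fourth step. The constants that appear in the second, third and fourth steps do not depend on them.

\underline{First step:} Short memories.

Suppose that $H<C_0d^4$. Always offer the same unit vector $u$, and take the constant parameter $\pm u/\sqrt H$ with a uniform sign. The matrices $V_t$ and $\tV_t$ are deterministic. For $t>\ell$, the variable $\ip{u}{b_{t-1}}$ is Gaussian, with mean $\pm\sqrt H$ and variance $\sum_kw_k^2\ge H/8$ by Lemma~\ref{lem:profile}. Every $w$-policy then errs with probability at least $c$. Hence $R(T)\ge cT/\sqrt H\ge cT/(\sqrt{C_0}\,d^2)$, which suffices.

From now on $H\ge C_0d^4$. We use the notations of Appendix~\ref{app:prelim}, with
\[
\Lambda=\min\Bigl\{\tfrac1{128}\sqrt n\,\max\{\sqrt{d/H},\,\varepsilon H\},\ c_0\sqrt\tau\,d^{-3/2}\Bigr\}.
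\]
It is enough to prove that $R(T)\ge c\Lambda TH/\ell$.

\underline{Second step:} The environment.

If $n=1$, let $k_0=\lfloor H/2\rfloor$. If $n\ge2$, let $k_0$ be the largest lag with $w_{k_0}\ge\tau$. In the latter case $Hh_{k_0}\ge N>4$, and Lemma~\ref{lem:profile} gives $H\le k_0+H/4$. In both cases, $4M\le k_0\le\ell$ and $w_{k_0}\ge\tau/2$. Put
\[
D=k_0-m\ge3M,\qquad\kappa=\tfrac12\sqrt{w_{k_0}} .
\]
Draw $\vartheta$ once, uniformly in the ball $\mathcal B\subset\R^d$ with center $o/2$ and radius $1/32$. The parameter equals $\vartheta$ outside the source phases, and its norm never exceeds $1$.

Time is divided into episodes of $D+M+\ell\le3\ell$ rounds, each with fresh randomness. The rounds of an episode offer $0$, except for the following ones.
\begin{itemize}
\item \emph{Anchors.} For $i\le n$, rounds $(i-1)m+1,\dots,im$ offer $u_i$.
\item \emph{Offset.} Rounds $D-2M+1,\dots,D-M$ offer $o$.
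\item \emph{Source.} Rounds $D-M+1,\dots,D$ form the phase of Lemma~\ref{lem:source}.
\item \emph{Tests.} For $i\le n$, draw $\mu_i$ independently with density $e^{-|\mu|/\Lambda}/(2\Lambda)$, and set
\[
\chi_i=\frac{\ip{g+\kappa u_i}{\vartheta}-\mu_i}{\ip o\vartheta},\qquad a^{(i)}=g+\kappa u_i-\chi_io ,
\]
so that $\ip{a^{(i)}}{\vartheta}=\mu_i$. Group $i$ consists of rounds $D+(i-1)m+1,\dots,D+im$. It offers $a^{(i)}$ if $|\chi_i|\le1/4$, and $0$ otherwise.
\end{itemize}
All offered vectors have norm at most $1$. Given $\vartheta$, $\zeta$ and the $\mu_i$, they are determined by past actions and rewards. There are at least $MT/(6\ell)\ge cTH/\ell$ test rounds, so it remains to show that each has expected regret at least $c\Lambda$.

Fix a round $t$ in test group $j$. Earlier episodes have weight zero. Hence the input of the policy is a function of $(\omega,\vartheta,\chi)$, where $\omega$ now contains all the noise of the episode and $\chi=(\chi_1,\dots,\chi_j)$. In the next two steps we assume that $|\chi_i|\le1/4$ for all $i\le j$.

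\underline{Third step:} The weights at round $t$.

Round $s$ has weight $w_{t-1-s}$. The offset, source and past test rounds have lags at most $3M\le H/2$, hence weights in $[1/2,1]$. Let $\kappa^2\alpha_i$ be the total weight of anchor $i$, and $\beta_i$ that of the past rounds of test group $i$. Then $\beta_i\le m$, and $\beta_i\ge m/2$ for $i<j$.

The lags of anchor $i$ lie between $k_0+(j-i-2)m$ and $k_0+(j-i)m$. Therefore $\alpha_i\ge4m$ for $i\ge j$. Indices $i\le j-2$ exist only if $n\ge2$. Their anchor rounds have distinct lags, all at least $k_0$, so Lemma~\ref{lem:profile} gives
\[
\sum_{i\le j-2}\alpha_i\le4/h_{k_0}\le4H/n\le128m .
\]
With $\Gamma_i=\alpha_i\beta_i/(\alpha_i+\beta_i)\le\min(\alpha_i,\beta_i)$, we conclude that
\begin{equation}\label{eq:Gamma}
\Gamma:=\sum_{i\le j}\Gamma_i\le\min\{M,\,130m\}.
\end{equation}

\underline{Fourth step:} A shift that the statistics do not detect.

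Work in the space $F\oplus\operatorname{span}(o,u_1,\dots,u_n)$. Let $P$ be the weighted Gram matrix of the anchor, offset and source rounds, and let $Q=\sum_{i\le j}\beta_ia^{(i)}a^{(i)\top}$. The matrix $P$ is block diagonal, with blocks $P_F\succeq P_0/2$, $P_o\ge M/2$ and $\kappa^2\alpha_i$. Since $\alpha_i+\beta_i>0$ for every $i$, the matrix $P+Q$ is positive definite. Define $\Delta$ by
\begin{equation}\label{eq:shift}
P(\Delta-v)+Q\Delta=0,
\end{equation}
and let $\Phi(\omega,\vartheta,\chi)=(\omega',\vartheta+\Delta,\chi)$.

By Lemma~\ref{lem:source}(i), $\Phi$ leaves all vectors offered in the episode up to round $t$ unchanged. It adds $\ip{a_s}{\Delta-v}$ to $Y_s$ in the anchor, offset and source rounds, and $\ip{a_s}{\Delta}$ in the test rounds. The change in $b_{t-1}$ is thus the left-hand side of \eqref{eq:shift}. Hence \emph{the input of the policy is invariant under $\Phi$}.

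We now estimate $\Delta$ on the event of Lemma~\ref{lem:source}(iii). Let $\Delta_F$ be its component in $F$, and put $x=\ip g\Delta$, $y=\ip o\Delta$ and $z_i=x-\chi_iy$. The $u_i$-coordinate of \eqref{eq:shift} gives $\ip{u_i}{\Delta}=0$ for $i>j$ and, for $i\le j$,
\begin{equation}\label{eq:coord}
\kappa\ip{u_i}{\Delta}=-\frac{\beta_iz_i}{\alpha_i+\beta_i},\qquad\ip{a^{(i)}}{\Delta}=\frac{\alpha_iz_i}{\alpha_i+\beta_i}.
\end{equation}
The remaining coordinates then read
\begin{equation}\label{eq:rest}
P_o\,y=\sum_{i\le j}\chi_i\Gamma_iz_i,\qquad\Delta_F=v-P_F^{-1}g\sum_{i\le j}\Gamma_iz_i .
\end{equation}
Let $\bar z=\max_{i\le j}|z_i|$. The first equation and \eqref{eq:Gamma} give $|y|\le\bar z/2$, hence $|z_i-x|\le\bar z/8$. It follows that $\bar z\le8|x|/7$ and $|z_i-x|\le|x|/7$.

The second equation gives $x=\ip gv-p\sum_i\Gamma_iz_i$, where $p=g^\top P_F^{-1}g\le C/m$. As the $z_i$ have the sign of $x$, we obtain $x>0$, $z_i\in[x/2,2x]$ and
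\[
c\Lambda\le\frac{\ip gv}{1+2p\Gamma}\le x\le\ip gv\le6\Lambda .
\]
The first of these inequalities uses \eqref{eq:Gamma}. We have $\alpha_j\ge\beta_j$, and $\ip{a^{(i)}}{\Delta}=\Gamma_iz_i/\beta_i\le4x\Gamma_i/m$ for $i<j$. Therefore \eqref{eq:coord} yields, for a universal constant $c_1\in(0,1)$,
\begin{equation}\label{eq:means}
\ip{a^{(j)}}{\Delta}\ge c_1\Lambda,\qquad\sum_{i\le j}|\ip{a^{(i)}}{\Delta}|\le C\Lambda .
\end{equation}
Next, $\|P_F^{-1}g\|^2\le Cpd/H$ by Lemma~\ref{lem:source}(ii), so \eqref{eq:rest} gives $\|\Delta_F-v\|\le C\sqrt d\,\Lambda$. Also $|y|\le C\Lambda$ and $|\ip{u_i}{\Delta}|\le C\Lambda/\sqrt\tau$. Altogether,
\begin{equation}\label{eq:small}
\|\Delta\|\le C\Bigl(\frac d{\sqrt H}+\Lambda\sqrt{\frac d\tau}\Bigr)\le\frac{C(C_0^{-1/2}+c_0)}d\le\frac1{32d},
\end{equation}
where we choose $C_0\ge1$ and $c_0\le1/64$ so that the last inequality holds.

\underline{Final step:} Change of measure.

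Let $\cG$ be the intersection of the event of Lemma~\ref{lem:source}(iii) with the three events
\[
\|\vartheta-o/2\|\le\frac{1-1/d}{32},\qquad\max_{i<j}|\mu_i|\le\frac1{32},\qquad-\frac{c_1\Lambda}2\le\mu_j\le-\frac{c_1\Lambda}4 .
\]
The four events are independent. The last three have probabilities at least $(1-1/d)^d\ge1/4$, $1-32n\Lambda\ge1/2$ and $c$. Hence $\mathbb P(\cG)\ge c$. On $\cG$ we have $|\chi_i|\le2/15$ for $i\le j$, so the previous steps apply.

Let $\mathsf m$ be the product of the law of $\omega$ and the Lebesgue measure in $(\vartheta,\chi)$. The vector $\Delta$ does not depend on $\vartheta$, and it changes sign when $\omega$ is replaced by $\omega'$. Thus $\Phi$ is an involution of the set $\{\max_{i\le j}|\chi_i|\le1/4\}$ that preserves $\mathsf m$. The density of $(\omega,\vartheta,\chi)$ with respect to $\mathsf m$ is
\[
\pi=\frac{\mathbf 1\{\vartheta\in\mathcal B\}}{\operatorname{vol}\mathcal B}\prod_{i\le j}\frac{\ip o\vartheta}{2\Lambda}\exp\Bigl(-\frac{|\ip{a^{(i)}}{\vartheta}|}\Lambda\Bigr).
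\]
On $\cG$, inequality \eqref{eq:small} shows that $\vartheta+\Delta\in\mathcal B$. Together with \eqref{eq:means}, it gives
\[
\pi\circ\Phi\ge\Bigl(1-\frac1{15d}\Bigr)^de^{-C}\,\pi\ge c\,\pi .
\]
Let $r\ge0$ be the expected regret of round $t$ given $(\omega,\vartheta,\chi)$. At a point of $\cG$, the mean reward of $a^{(j)}$ is at most $-c_1\Lambda/4$. At the image of this point under $\Phi$, it is at least $c_1\Lambda/2$. The policy plays $a^{(j)}$ with the same probability at both points, so $r+r\circ\Phi\ge c_1\Lambda/2$ on $\cG$. Finally,
\[
2\,\E r\ge\int_{\cG}\bigl(\pi r+(\pi r)\circ\Phi\bigr)\,d\mathsf m\ge c\Lambda\,\mathbb P(\cG)\ge c\Lambda .
\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor}}

\underline{Part (a).} Note that $d^{5/6}\varepsilon^{1/3}\le d^{-2}$. If $\ell\le T/3$, apply Theorem~\ref{th:lower} with $\tau=1$ and $H=\ell$. For $\ell<d$, the first term of the minimum is at least $1$. For $\ell\ge d$, it equals $\sqrt d\,(\sqrt{d/\ell}+\varepsilon\ell)\ge d^{5/6}\varepsilon^{1/3}$. In both cases the claim follows.

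If $\ell>T/3$, always offer a unit vector $u$, and let $\theta_t=(U+\zeta t/(4T))u$. Here $U$ is uniform on $[-1/2,1/2]$ and $\zeta$ is an independent uniform sign. This path is $\varepsilon$-slow because $B\ge1$.

For $t>T/2+1$, the mean index $\bar t$ of the rounds in the window satisfies $t-\bar t\ge T/6$. The statistics depend on $(U,\zeta)$ only through $\bar U=U+\zeta\bar t/(4T)$. The event $|\bar U|\le1/48$ has probability $1/24$. Conditionally on it, $\zeta$ is uniform and independent of $\bar U$ and of the noise, and $\zeta\ip u{\theta_t}\ge1/48$. Hence $R(T)\ge cT$.

\underline{Part (b).} Here $H=d^{1/3}\varepsilon^{-2/3}\ge d$. Since $B\ge1$, we have $T/H\ge(T/d)^{1/3}\ge1$ and
\[
\log(1+H/d^2)\le\sqrt H/d\le(T/d)^{1/3}.
\]
Thus $M_T\le5dT/H$. Theorem~\ref{th:exp} and \eqref{eq:greedy} bound the regret of \DLinUCB{} by $C(T\sqrt{d/H}+HB)$, which is the first claim. In an $\varepsilon$-slow environment, Theorem~\ref{th:exp} also gives $\E\sum_te_t^2\le CT(d\varepsilon)^{2/3}$. The second claim follows from the first part of Theorem~\ref{th:upper}, with $\nu=\sqrt K\,(d\varepsilon)^{-1/3}$. \qed

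\end{document}
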